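\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wg}{W_{\mathrm{gen}}}
\newcommand{\Xc}{X_{\mathrm{cmp}}}

\title{The query complexity of block encoding\\
rank-$r$ semiseparable matrices from their generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many calls to its generators are needed to block-encode a
generator-representable semiseparable matrix $S$. The generators are real
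$N\times r$ matrices of spectral norm at most one, with $N=2^n$ and
$r\le N/2$, and are given as black-box circuits. For subnormalization
$\alpha\ge2$, under the promise $\norm S\le\alpha/2$ and at any fixed relative
error at most $1/4$, the worst-case number of calls is
\[
  \Theta\Bigl(1+\min\Bigl\{\sqrt{r/\alpha},\ (\log N)/\alpha\Bigr\}\Bigr).
\]
The promise holds automatically once $\alpha$ exceeds a constant multiple of
$\log 2r$. The square root is attained by a randomized binary search, run in
superposition, whose pivots are sampled from the generators. The lower bound
holds even for generators with orthonormal columns. Both bounds extend to the
unsymmetric case.
\end{abstract}

\section{Introduction}\label{sec:intro}

A quantum algorithm that works with a block-encoded matrix pays for each run of
the encoding circuit, and the number of runs grows with the subnormalization
$\alpha$. The two costs can be traded, since amplification divides $\alpha$ by
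$q$ at the price of about $q$ runs~\cite{LC17,GSLW19}. For a structured matrix
it is natural to ask whether the structure allows a better rate of exchange,
and what the best rate is.

Explicit encodings are known for sparse matrices~\cite{CLVY24}, for matrices
with repeated entries~\cite{SCC24}, and for hierarchical low-rank
matrices~\cite{NKL22,TL26}. Antonioli, Del Corso and Van Beeumen~\cite{ADV26}
recently treated the one-pair matrix $S(u,v)$, the symmetric matrix whose upper
triangle is that of $uv^T$. Their circuit needs only state preparations of the
unit vectors $u$ and $v$, and has $\alpha=2\sqrt N$. They ask whether the factor
$\sqrt N$ can be avoided, and they propose linear combinations of unitaries as
the route to off-diagonal rank $r$.

A comparator removes the factor $\sqrt N$ and gives $\alpha=2r$ in rank $r$, as
we observe in Section~\ref{sec:cmp}. This leaves a large gap, because for
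generators $U,V\in\R^{N\times r}$ of norm at most one the matrix $S(U,V)$ has
norm $O(\log 2r)$. Bisecting the index set gives $\alpha=\log N+1$, which
depends on the dimension again. We therefore ask: \emph{how many calls to the
generators does it take to reach a prescribed subnormalization?}

We answer this question up to constant factors. For $r\le N/2$, $\alpha\ge2$,
$\norm S\le\alpha/2$ and fixed relative error at most $1/4$, the worst-case
number of calls is $\Theta(1+\min\{\sqrt{r/\alpha},(\log N)/\alpha\})$.
It follows that, for every $q$ above a constant, the smallest subnormalization
that $q$ calls can guarantee for all generators is of order
\begin{equation}\label{eq:intro}
  \log 2r+\min\Bigl\{\frac{r}{q^{2}},\ \frac{\log N}{q}\Bigr\}.
\end{equation}
Thus the loss due to the rank can be removed quadratically faster than
amplification removes it, while the loss due to the dimension cannot. The lower
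bound also shows that access to the separate generators matters already in rank
one. Encoding $S(u,v)$ with constant subnormalization takes four calls to the
state preparations, but $\Omega(\log N)$ calls to a block encoding of $uv^T$.

Sections~\ref{sec:prelim} and~\ref{sec:semisep} fix the notation and the access
model, and Section~\ref{sec:BB} describes the operators we use.
Section~\ref{sec:main} states the main theorem and proves the upper bound.
The lower bound is proved in Section~\ref{sec:lower}.
Section~\ref{sec:unsym} treats unsymmetric matrices,
Section~\ref{sec:comparison} relates the results to earlier work, and
Section~\ref{sec:concl} lists what remains open.

\section{Quantum computing preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Throughout, $N=2^n$, indices start at zero, and $\log$ has base two. We write
$\norm{\cdot}$ for the Euclidean and spectral norms and $\norm{\cdot}_F$ for the
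Frobenius norm. The bracket $[\,\cdot\,]$ around a statement equals one if the
statement holds and zero otherwise. An \emph{interval} is a possibly empty set
$J$ of consecutive indices, and $P_J$ is the projector onto these coordinates.
We write $P_{<r}$ when $J=\{0,\dots,r-1\}$.

\paragraph{Gates.}
Circuits consist of arbitrary one- and two-qubit gates and of \emph{queries}. A
query is one application of an input unitary or of its inverse, possibly
controlled. The other gates do not depend on the input.

\paragraph{Block encodings.}
\begin{definition}
A unitary $\mathcal C$ on $b+n$ qubits is an
$(\alpha,b,\delta)$-block-encoding of $M\in\C^{N\times N}$ if
$\norm{M-\alpha(\bra{0^b}\otimes I)\,\mathcal C\,(\ket{0^b}\otimes I)}\le\delta$.
When $\delta=0$ we say that $\mathcal C$ \emph{encodes $M$ at scale $\alpha$}.
\end{definition}

Rectangular matrices, including column vectors, are encoded by padding with
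zeros. We use the following standard facts~\cite{GSLW19}.
\begin{enumerate}
\item If each $M_i$ is encoded at scale $\alpha_i$, then one controlled use of
each encoding gives $\sum_iM_i$ at scale $\sum_i\alpha_i$, and one use of each
gives $\prod_iM_i$ at scale $\prod_i\alpha_i$. A scale can be increased without
queries.
\item (Singular value transformation.) Let $M=\sum_i\sigma_ix_iy_i^\dagger$ be a
singular value decomposition of a matrix encoded at scale one. Let $p$ be an odd
real polynomial of degree $d$ with $|p|\le1$ on $[-1,1]$. Then
$\sum_ip(\sigma_i)x_iy_i^\dagger$ is encoded at scale one with $O(d)$ uses of the
encoding and its inverse.
\end{enumerate}

\section{Semiseparable matrices}\label{sec:semisep}

\begin{definition}\label{def:S}
Let $U,V\in\R^{N\times r}$ and $A=UV^T$. The symmetric semiseparable matrix with
generators $U,V$ is $S=S(U,V)$, where
\[
  S_{ij}=\begin{cases}A_{ij}& i\le j,\\ A_{ji}& i\ge j.\end{cases}
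\]
\end{definition}

For $r=1$ these are the one-pair matrices; see~\cite{VVM08} for the general
theory. We assume that the generators are supplied by unitaries $O_U,O_V$ on
$a+n$ qubits, for some $a\ge0$, such that
\begin{equation}\label{eq:oracle}
  (\bra{0^a}\otimes I)\,O_U\ket{0^a}\ket l=Ue_l,\qquad
  (\bra{0^a}\otimes I)\,O_V\ket{0^a}\ket l=Ve_l\qquad(0\le l<r).
\end{equation}
Such unitaries exist exactly when $\norm U,\norm V\le1$. The case $a=0$
corresponds to orthonormal columns, and $a=0$, $r=1$ is the state-preparation
model of~\cite{ADV26}, with inverse and controlled calls allowed. Placing an
encoding of $P_{<r}$ between $O_U$ and $O_V^\dagger$ encodes $A$ at scale one with
two queries.

\begin{definition}\label{def:Q}
$Q_\eps(N,r,\alpha)$ is the least $q$ with the following property. For every $a$
there is a circuit with at most $q$ queries, and with some number $b$ of
ancillas, that is an $(\alpha,b,\eps\norm S)$-block-encoding of $S=S(U,V)$ for all
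oracles~\eqref{eq:oracle} with $\norm S\le\alpha/2$.
\end{definition}

\section{Building blocks}\label{sec:BB}

The construction uses four components: an amplifier, an encoding of diagonal
blocks of $S$, a pivot sampler, and a search operator.

\subsection{Linear amplification}

We need uniform amplification~\cite{LC17,GSLW19} with a relative error bound,
and with control over what happens outside the amplified range. We include a
short proof of this version.

\begin{lemma}\label{lem:poly}
For odd $k\ge3$ and $0<\delta\le1/2$ there is an even real polynomial $\lambda$
of degree $O(k\log(1/\delta))$ such that
\[
  0\le\lambda(x)\le1\ \text{ and }\ \bigl|\tfrac k2x\lambda(x)\bigr|\le1
  \quad(|x|\le1),\qquad
  \lambda(x)\ge1-\delta\quad\bigl(|x|\le\tfrac4{3k}\bigr).
\]
\end{lemma}

\begin{proof}
The function $\phi(x)=\bigl(\sin(k\arcsin x)/(kx)\bigr)^2$ is an even polynomial
of degree $2k-2$, and $0\le\phi(x)\le\min\{1,(kx)^{-2}\}$ on $[-1,1]$. For
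$0<x\le4/(3k)$ we have $kx\le k\arcsin x\le3\arcsin(4/9)<\pi/2$, so that
$\phi(x)\ge(\frac34\sin\frac43)^2>1/2$.

Let $s=\lceil8\ln(1/\delta)\rceil$, and let $\lambda(x)$ be the probability that
a binomial variable with parameters $s$ and $\phi(x)$ is at least $s/4$. This is
a polynomial of degree at most $s$ in $\phi(x)$. Markov's inequality gives
$\lambda(x)\le\min\{1,4(kx)^{-2}\}$, which implies the bounds on $[-1,1]$. Where
$\phi\ge1/2$, Hoeffding's inequality gives $1-\lambda\le e^{-s/8}\le\delta$.
\end{proof}

\begin{corollary}\label{cor:amp}
Suppose that $M$ is encoded at scale $\alpha_1$ with $q$ queries, and that
$\norm M\le2\alpha_2/3$. For $0<\delta\le1/2$, a matrix $M'$ with
$\norm{M'-M}\le\delta\norm M$ is encoded at scale $\alpha_2$ with
$O((1+\alpha_1/\alpha_2)\,q\log(1/\delta))$ queries.
\end{corollary}

\begin{proof}
Let $k$ be the least odd integer with $k\ge\max\{3,2\alpha_1/\alpha_2\}$, and
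increase the scale to $k\alpha_2/2$. The singular values of the encoded block
are now at most $4/(3k)$. Apply the polynomial $\frac k2x\lambda(x)$.
\end{proof}

\subsection{The operators $\Wg$ and $\Xc$ and their circuits}\label{sec:cmp}

Put $G^0=U$ and $G^1=V$. Two queries implement a unitary $\Wg$ with
\[
  \Wg\ket0=\frac1{\sqrt{2r}}\sum_{l<r}
  \Bigl(\ket{0,l}\otimes O_U\ket{0^a}\ket l+\ket{1,l}\otimes O_V\ket{0^a}\ket l\Bigr).
\]
For an interval $J$, consider the component of this state in which the $a$
ancillas are zero and the last register lies in $J$. Omitting the ancillas, it is
\[
  w_J=\frac1{\sqrt{2r}}\sum_{c\in\{0,1\}}\sum_{l<r}\sum_{i\in J}G^c_{il}\ket{c,l,i}.
\]
We call
\[
  \mu(J)=\norm{w_J}^2=\frac{\norm{P_JU}_F^2+\norm{P_JV}_F^2}{2r}
\]
the \emph{weight} of $J$. It is a measure of total mass at most one. Writing the
two tests into a flag qubit encodes the column $w_J$ at scale one.

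Next define
\[
  \Xc\ket{c,l,i}\ket j=\bigl[\,c=[i>j]\,\bigr]\,\ket{1-c,l,j}\ket i .
\]
This operator is encoded at scale one, without queries, by a comparator, a bit
flip and a swap. Entry $(i,j)$ of $(w_J^\dagger\otimes I)\Xc(w_J\otimes I)$
vanishes unless $i,j\in J$. In that case it equals
$\frac1{2r}\sum_lG^c_{il}G^{1-c}_{jl}$ with $c=[i>j]$, which is $S_{ij}/(2r)$.
Hence
\begin{equation}\label{eq:cmp}
  (w_J^\dagger\otimes I)\,\Xc\,(w_J\otimes I)=\frac1{2r}P_JSP_J .
\end{equation}
Taking for $J$ the whole index set encodes $S$ at scale $2r$ with four queries.
Intervals of small weight allow a smaller scale.

\begin{lemma}\label{lem:diag}
Let $k\ge3$ be odd and $0<\delta\le1/2$. There is a circuit with
$O(k\log(1/\delta))$ queries that, controlled on a register holding an interval
$J$, encodes $\rho_JP_JSP_J$ at scale $8r/k^2$. Here $0\le\rho_J\le1$ for all
$J$, and $\rho_J\ge1-\delta$ if $\mu(J)\le k^{-2}$.
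\end{lemma}

\begin{proof}
Take $\lambda$ from Lemma~\ref{lem:poly} with accuracy $\delta/2$. The column
$w_J$ has the single singular value $\sqrt{\mu(J)}$. Singular value
transformation therefore encodes $\frac k2\lambda(\sqrt{\mu(J)})\,w_J$ at scale
one, using $J$ only as a control. Use this column on both sides
of~\eqref{eq:cmp}, and set $\rho_J=\lambda(\sqrt{\mu(J)})^2$.
\end{proof}

\subsection{The pivot sampler}

A \emph{pivot rule} is a circuit that maps $\ket J\ket0$ to
$\ket J\sum_\omega\beta_J(\omega)\ket\omega$, where each string $\omega$ contains
an index $p$. The pivot $p$ splits $J$ into
\[
  J^0=\{i\in J:i<p\},\qquad J^1=\{i\in J:i\ge p\}.
\]
Nothing is measured; probabilities refer to the distribution
$|\beta_J(\omega)|^2$.

\begin{lemma}\label{lem:pivot}
For $0<\tau\le1$ and $0<\delta\le1/2$ there is a pivot rule with
$O(\tau^{-1/2}\log(1/\delta))$ queries and the following property. If
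$\mu(J)\le\tau$ and every single index has weight at most $\tau/12$, then
$\mu(J^0),\mu(J^1)\le3\tau/4$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $d$ be the largest odd integer not exceeding $\tau^{-1/2}$, so that
$d\ge\tau^{-1/2}/3$. A \emph{trial} applies $\Wg$ to a fresh register, followed by
$(d-1)/2$ rounds of amplitude amplification~\cite{BHMT02} of the component $w_J$.
The trial succeeds, that is, falls in this component, with probability
$\sin^2(d\theta)$, where $\theta=\arcsin\sqrt{\mu(J)}$. Given success, its last
register holds $i\in J$ with probability $\mu(\{i\})/\mu(J)$. Run $s$ trials and
compute reversibly the lower median $p$ of the successful samples, with $p=0$ if
there are none.

If $\mu(J)\le3\tau/4$ there is nothing to prove. Otherwise
$1/4\le d\theta\le\pi/2$, so each trial succeeds with probability above $1/17$.
By Hoeffding's inequality at least $s/34$ trials succeed, except with probability
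$e^{-\Omega(s)}$.

The points of $J$ that have more than $\frac23\mu(J)$ of its weight strictly to
their left form a final segment of weight less than $\mu(J)/3$. Those with more
than $\frac23\mu(J)$ strictly to their right form an initial segment with the
same bound. The median lies in one of these segments only if at least half of
the successful samples lie in that segment, which again has probability
$e^{-\Omega(s)}$. In all other cases both parts have weight at most
$\frac23\tau+\frac1{12}\tau=\frac34\tau$. Take $s=O(\log(1/\delta))$.
\end{proof}

\subsection{The search operator $Y_t$ and its circuit}\label{sec:search}

Fix one pivot rule for each step $t=1,2,\dots$. On input $\ket j$ we run a binary
search for $j$, starting from the whole index set. Step $t$ computes the current
interval $J$ from the record of the earlier steps, applies its pivot rule to a
fresh register $\omega_t$, and uncomputes $J$. It then appends the bit
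$b_t=[j\ge p]$ to the record. The next interval is $J^{b_t}$.

A history $h=(\omega_1,b_1,\dots,\omega_t,b_t)$ determines an interval $J_h$ and
an amplitude $\beta_h$, the product of the amplitudes $\beta_J(\omega_s)$ along
$h$. Neither depends on $j$, and the comparisons recorded in $h$ agree with $j$
exactly when $j\in J_h$. The first $t$ steps therefore implement the isometry
\[
  Y_t=\sum_h\beta_h\ket h\otimes P_{J_h}.
\]
Define
\begin{equation}\label{eq:St}
  S_t=Y_t^\dagger(I\otimes S)Y_t=\sum_h|\beta_h|^2P_{J_h}SP_{J_h},
  \qquad D_t=S_{t-1}-S_t .
\end{equation}
Then $S_0=S$ and $\norm{S_t}\le\norm S$. Finally, let
\[
  B=\ket0\!\bra1\otimes A+\ket1\!\bra0\otimes A^T
\]
act on the last bit of the history and on the system register. It is encoded at
scale one with four queries.

\begin{lemma}\label{lem:D}
For any pivot rules, $D_t=Y_t^\dagger(I\otimes B)Y_t$. In particular $D_t$ is
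encoded at scale one with two uses of the search circuit and four more queries.
\end{lemma}

\begin{proof}
Fix a history $h$ of length $t-1$, put $J=J_h$, and fix the next string $\omega$.
Every index of $J^0$ precedes every index of $J^1$, so
\[
  P_JSP_J-P_{J^0}SP_{J^0}-P_{J^1}SP_{J^1}=P_{J^0}AP_{J^1}+P_{J^1}A^TP_{J^0}.
\]
Multiply by $|\beta_h\beta_J(\omega)|^2$ and sum over $h$ and $\omega$. The left
side gives $S_{t-1}-S_t$, and the right side gives $Y_t^\dagger(I\otimes B)Y_t$.
\end{proof}

Midpoint pivots recover the classical dyadic splitting of a triangle.

\begin{corollary}\label{cor:dyadic}
$S$ is encoded at scale $n+1$ with three uses of an encoding of $A$ or $A^T$,
hence with six queries.
\end{corollary}

\begin{proof}
With midpoint pivots the search makes no queries and ends in singletons after
$n$ steps. Hence $S_n=Y_n^\dagger(I\otimes A)Y_n$. Pad the histories to a common
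length, with the last bit in a fixed position, and put
$Y=n^{-1/2}\sum_{t=1}^n\ket t\otimes Y_t$. Then
$S=\sum_tD_t+S_n=nY^\dagger(I\otimes B)Y+S_n$.
\end{proof}

\section{Block encoding of rank-$r$ semiseparable matrices}\label{sec:main}

\begin{theorem}[Query complexity of a semiseparable matrix]\label{thm:main}
Let $N=2^n$, $1\le r\le N/2$, $\alpha\ge2$ and $0<\eps\le1/4$, and put
\[
  \Lambda=1+\min\bigl\{\sqrt{r/\alpha},\ n/\alpha\bigr\}.
\]
There are absolute constants $c_0,C_0>0$, and a constant $C_\eps$ depending only
on $\eps$, such that:
\begin{enumerate}
\item $c_0\Lambda\le Q_\eps(N,r,\alpha)\le C_\eps\Lambda$;
\item if $\alpha\ge C_0\log2r$, then all generators of norm at most one satisfy
$\norm S\le\alpha/2$, and $Q_\eps(N,r,\alpha)=O(\Lambda\log(1/\eps))$.
\end{enumerate}
\end{theorem}

We prove the upper bounds here and the lower bound in Section~\ref{sec:lower}.

\subsection{Idea of the construction}

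The vector $w_J$ occurs twice in~\eqref{eq:cmp}. Amplifying it by a factor of
order $k$ therefore lowers the scale by a factor of order $k^2$. This is possible
only when $J$ has weight $O(k^{-2})$, so we would like to cut $S$ into diagonal
blocks of that weight. Recursive bisection at weighted medians does this in
$O(\log k)$ levels, and each level adds one to the scale.

The medians are unknown, and there are about $k^2$ of them. However, a given
input index meets only the pivots on its own search path. These can be sampled
on demand at a total cost of $O(k)$ queries, much as in quantum minimum finding
and selection~\cite{DH96,NW99}. Two facts control the error. First,
Lemma~\ref{lem:D} is exact for all pivots, including poor ones. Second, a
diagonal block that is left too heavy is merely multiplied by a number in
$[0,1]$. A search that fails with probability $\eta$ thus causes an error of at
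most $\eta\norm S$, however large the scale is.

\subsection{Assembly and proof of the upper bounds}

\begin{proof}
Corollaries~\ref{cor:dyadic} and~\ref{cor:amp} give an encoding with
$O((1+n/\alpha)\log(1/\eps))$ queries. It remains to obtain the bounds with
$\sqrt{r/\alpha}$. Let $k$ be the least odd integer with
$k\ge\max\{3,4\sqrt{r/\alpha}\}$, and set
\[
  K=\lceil\log_{4/3}k^2\rceil=O(\log2r),\qquad\eta=\eps/4,\qquad\ell=\log(1/\eta).
\]

\paragraph{Removing heavy indices.}
Let $\chi$ be the uniform unit vector on $g$ new least significant qubits. The
generators $U\otimes\chi$ and $V\otimes\chi$ cost one query each, and
\[
  S(U\otimes\chi,V\otimes\chi)=S\otimes\chi\chi^T .
\]
This matrix has the same norm as $S$. Conjugating a block encoding of it by
Hadamard gates on the new qubits, and counting them as ancillas, gives a block
encoding of $S$ with the same scale and no larger error. Each new index has
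weight at most $2^{-g}$, and the query counts below do not depend on the
dimension. Taking $g=O(K)$, we may therefore assume that every index has weight
at most $\frac1{12}(3/4)^K$.

\paragraph{Running the search.}
At step $t=1,\dots,K$ use Lemma~\ref{lem:pivot} with $\tau_t=(3/4)^{t-1}$ and
$\delta_t=2^{t-K-2}\eta$. For a fixed input $j$, the numbers
$|\beta_h|^2[j\in J_h]$ are the probabilities of the histories of a classical
randomized search for $j$. If its interval has weight at most $\tau_t$ before
step $t$, then it has weight at most $3\tau_t/4$ afterwards, except with
probability $\delta_t$. Since $(3/4)^K\le k^{-2}$, the histories of length $K$
satisfy
\begin{equation}\label{eq:fail}
  \sum_{h:\ j\in J_h,\ \mu(J_h)>k^{-2}}|\beta_h|^2\le\sum_{t=1}^K\delta_t\le\frac\eta2
  \qquad\text{for every }j.
\end{equation}
We have $\tau_K^{-1/2}\le k$ and $\sqrt{3/4}<0.9$, so step $t$ makes
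\[
  O\bigl(k\,(3/4)^{(K-t)/2}(K-t+\ell)\bigr)=O\bigl(k\ell\,0.9^{K-t}\bigr)
\]
queries. Summing geometric series twice and using Lemma~\ref{lem:D},
\begin{equation}\label{eq:cost}
  \text{the encodings of }D_1,\dots,D_t\text{ together make }
  O\bigl(k\ell\,0.9^{K-t}\bigr)\text{ queries.}
\end{equation}

\paragraph{Encoding the diagonal blocks.}
Between $Y_K$ and $Y_K^\dagger$, compute $J_h$, apply Lemma~\ref{lem:diag} with
$\delta=\eta/2$, and uncompute $J_h$. With $O(k\ell)$ queries this encodes
\[
  R=\sum_h|\beta_h|^2\rho_{J_h}P_{J_h}SP_{J_h}
\]
at scale $8r/k^2\le\alpha/2$. Put
$E=\sum_h\beta_h\sqrt{1-\rho_{J_h}}\,\ket h\otimes P_{J_h}$, so that
$S_K-R=E^\dagger(I\otimes S)E$. The matrix $E^\dagger E$ is diagonal, and
by~\eqref{eq:fail} its $j$th entry is
\[
  \sum_{h:\ j\in J_h}|\beta_h|^2(1-\rho_{J_h})\le\frac\eta2+\frac\eta2 .
\]
Hence
\begin{equation}\label{eq:R}
  \norm{S_K-R}\le\eta\norm S .
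\end{equation}

\paragraph{Large subnormalization.}
By~\eqref{eq:St} and~\eqref{eq:R}, the matrix $D_1+\dots+D_K+R$ is within
$\eta\norm S$ of $S$. It is encoded at scale $K+\alpha/2$ with $O(k\ell)$
queries. There is an absolute constant $C_1\ge2$ such that
$\alpha\ge C_1\log2r$ implies $K\le\alpha/2$, and then this is the required
encoding. The promise on $\norm S$ has not been used in building it. Taking
$\alpha=C_1\log2r$ and letting $\eta\to0$ therefore shows that
\begin{equation}\label{eq:norm}
  \norm{S(U,V)}\le C_1\log2r\qquad\text{whenever }\norm U,\norm V\le1 .
\end{equation}
This proves part~2 with $C_0=2C_1$.

\paragraph{Small subnormalization.}
In general $K$ may be much larger than $\alpha$, and amplifying the whole sum
would lose a factor $K/\alpha$. We amplify in stages, so that only the cheap
early levels are repeated often. Let
\[
  t_m=\max\{0,K+1-2^m\},\qquad F_m=\sum_{t\le t_m}D_t=S-S_{t_m}.
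\]
Then $\norm{F_m}\le2\norm S$. By downward induction on $m$ we encode, at scale
$2\alpha$, a matrix $\widetilde F_m$ with
\begin{equation}\label{eq:ind}
  \norm{\widetilde F_m-F_m}\le2^{-m}\eta\norm S .
\end{equation}
For the first $m$ with $t_m=0$ take $\widetilde F_m=0$, which needs no queries.
Given $\widetilde F_{m+1}$, the matrix
\[
  M=\widetilde F_{m+1}+\sum_{t_{m+1}<t\le t_m}D_t
\]
is encoded at scale $2\alpha+2^m$. It is within $2^{-m-1}\eta\norm S$ of $F_m$, so
$\norm M\le\frac52\norm S\le\frac54\alpha$. Corollary~\ref{cor:amp} applies with
$\alpha_2=2\alpha$ and $\delta=2^{-m}\eta/5$, and its output $\widetilde F_m$
satisfies~\eqref{eq:ind}.

Let $q_m$ be the number of queries used for $\widetilde F_m$. The amplification
repeats the encoding of $M$ at most $O(2^m(m+\ell))$ times. By~\eqref{eq:cost}
there is a constant $C$, depending only on $\eps$, such that
$q_m\le C4^m(q_{m+1}+k\,0.9^{2^m})$. Therefore
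\[
  q_0\le k\sum_{m\ge0}C^{m+1}2^{m(m+1)}\,0.9^{2^m},
\]
and the series converges to a constant depending only on $\eps$.

Finally, $\widetilde F_0+R$ is encoded at scale $5\alpha/2$ and is within
$2\eta\norm S$ of $S$. Its norm is at most $\frac98\norm S\le\frac23\alpha$. One
more use of Corollary~\ref{cor:amp}, with $\delta=\eta$, brings the scale to
$\alpha$. The total error is at most $(2+\frac98)\eta\norm S\le\eps\norm S$. As
$k=O(1+\sqrt{r/\alpha})$, the upper bound in part~1 follows.
\end{proof}

\begin{rem}
Apart from the queries, the circuits use uniform superpositions, comparisons,
medians, swaps, reflections and rotations. Their gate count is at most the query
count times a polynomial in $n$, $a$ and $\log(1/\eps)$. If the oracles supply
real generators within $\delta$ of $U$ and $V$ in spectral norm, then bilinearity
and~\eqref{eq:norm} show that $S$ changes by $O(\delta\log2r)$.
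\end{rem}

\section{The lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $n\ge5$ and $1\le r\le N/2$. Suppose that a circuit with $q$ queries is an
$(\alpha,b,1/4)$-block-encoding of $S(U,V)$ for all real oracles with $a=0$ and
$\norm{S(U,V)}\le1$. Then
\[
  q\ge\min\Bigl\{\frac14\sqrt{\frac r\alpha},\ \frac n{224\,\alpha}\Bigr\}.
\]
\end{theorem}

A circuit without queries cannot approximate both $S$ and $-S$ when
$\norm S=1$, so $Q_\eps\ge1$. This covers $n\le4$, and together with
Theorem~\ref{thm:lower} it gives the lower bound of Theorem~\ref{thm:main}.

\subsection{Idea of the proof}

We hide a single pair $u,v$ in a random direction of the $r$-dimensional column
space. The vector $u$ sits at an unknown position $c$, and $v$ has equal mass at
each dyadic distance from $c$. The input vector is $v$ with its sign reversed to
the left of $c$. Random signs on all coordinates prevent the circuit from
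preparing these vectors by itself.

A query can then help in two ways. It can hit the hidden direction by chance,
with amplitude $r^{-1/2}$. Such an event must later be undone, because the
ancillas have to return to zero, so the total contribution is of order $q^2/r$.
Or the query can act on the input vector. The amplitude of this event is a
discrete Hilbert transform, evaluated at $c$ and divided by $\log N$, so on
average the total contribution is of order $q/\log N$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $L=4m=2^{\lfloor(n-1)/2\rfloor}$ and $H=\sum_{d=1}^m1/d$. Then
\begin{equation}\label{eq:H}
  n/7\le1+\tfrac12\log m\le H\le2\sqrt m=\sqrt L .
\end{equation}

\paragraph{The instances.}
Label the last $L^2\le N/2$ indices by pairs $(x,y)\in\{0,\dots,L-1\}^2$ in
lexicographic order. For $c\in\{m,\dots,3m-1\}$ define three unit vectors
supported on these indices:
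\[
  u_{(x,y)}=\frac{[x=c]}{\sqrt L},\qquad
  v_{(x,y)}=\begin{cases}(2HL|x-c|)^{-1/2}&1\le|x-c|\le m,\\0&\text{otherwise,}\end{cases}
\]
and $\psi_{(x,y)}=\operatorname{sgn}(x-c)\,v_{(x,y)}$. Let $\xi$ be the uniform
unit vector on the first $r$ indices. The unit vectors $f^U=(\xi-u)/\sqrt2$ and
$f^V=(\xi-v)/\sqrt2$ have all entries of modulus at most $\nu/\sqrt2$, where
\[
  \nu^2=1/\min\{r,L\}.
\]
For $z\in\{\pm1\}^N$ and $Z=\operatorname{diag}(z)$, the oracles are the
reflections
\[
  O_U=I-2Zf^U(f^U)^TZ,\qquad O_V=I-2Zf^V(f^V)^TZ .
\]
When $Z=I$ we have $O_UP_{<r}=P_{<r}-\xi\xi^T+u\xi^T$, and likewise for $O_V$.
Hence, for every $Z$,
\[
  A=Z\bigl(P_{<r}-\xi\xi^T+uv^T\bigr)Z,\qquad
  S=Z\bigl(P_{<r}-\xi\xi^T+uv_+^T+v_+u^T\bigr)Z,
\]
where $v_+$ is the part of $v$ with $x>c$. Thus $\norm S\le1$ and
$(Zu)^TS(Z\psi)=\norm{v_+}^2=1/2$.

Let $\mathcal C(z)$ be the unitary of the circuit. It acts on
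$\C^N\otimes\mathcal K$, where $\mathcal K$ is the ancilla space. Correctness
implies
\begin{equation}\label{eq:correct}
  \operatorname{Re}\,\bigl\langle Zu\otimes\ket0,\ \mathcal C(z)(Z\psi\otimes\ket0)\bigr\rangle
  \ge\frac1{4\alpha}\qquad\text{for all }c,z .
\end{equation}
This is the only property of the circuit that we use. It forces $\alpha\ge1/4$.

The oracles are their own inverses, and permutations of qubits can be absorbed
into the fixed gates. So we may write $\mathcal C=G_qO_qG_{q-1}\cdots O_1G_0$ with
\[
  O_t=I-2Zff^TZ\otimes\Pi .
\]
Here $f\in\{f^U,f^V\}$, and $\Pi$ is the projector on $\mathcal K$ that describes
the control. The unitaries $G_t$, the choice of oracle, and $\Pi$ depend on $t$
but not on $c$ or $z$.

\paragraph{One query on linear functions.}
Fix $c$. Consider the Hilbert space of functions
$F:\{\pm1\}^N\to\C^N\otimes\mathcal K$ with $\norm F^2=\mathbb E_z\norm{F(z)}^2$.
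The operators $G_t$ and $O_t$ act on it pointwise, as unitaries. Let $\mathcal P$
be the orthogonal projector onto the linear functions
\[
  F(z)=\sum_{j,l}z_j\,e_l\otimes F_{jl},\qquad F_{jl}\in\mathcal K .
\]
It commutes with every $G_t$. Write $O_t=I-2T^\dagger T$, where $T$ is the
contraction given by $(TF)(z)=(f^TZ\otimes\Pi)F(z)$. For linear $F$,
\[
  (TF)(z)=\sum_jf_j\Pi F_{jj}+\sum_{j<l}z_jz_l\,\Pi(f_lF_{jl}+f_jF_{lj}).
\]
Accordingly $T\mathcal P=T_0+T_2$, where $T_0$ gives the constant term and $T_2$
the quadratic one. Their ranges are orthogonal, and $\norm{T_0}\le1$. The
monomials $z_jz_l$ are orthonormal and $f_j^2+f_l^2\le\nu^2$, so the
Cauchy--Schwarz inequality gives $\norm{T_2}\le\nu$.

The adjoint $T^\dagger$ maps a constant $\kappa$ to the linear function
$Zf\otimes\Pi\kappa$. It follows that
\[
  (I-\mathcal P)O_t\mathcal P=-2(I-\mathcal P)T^\dagger T_2,\qquad
  \mathcal PO_t\mathcal P=\mathcal P-2T_0^\dagger T_0-2T_2^\dagger T_2 .
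\]
Write $T_0^{(t)}$ for the operator $T_0$ of the $t$th query. As $O_t$ is
self-adjoint, we obtain, for every linear $F$ of norm one,
\begin{equation}\label{eq:onequery}
  \norm{\mathcal PO_t(I-\mathcal P)}=\norm{(I-\mathcal P)O_t\mathcal P}\le2\nu,\qquad
  \norm{\mathcal PO_tF-F}\le2\norm{T_0^{(t)}F}+2\nu^2 .
\end{equation}

\paragraph{Comparison with the circuit without queries.}
The functions $\Psi(z)=Z\psi\otimes\ket0$ and $\Phi(z)=Zu\otimes\ket0$ are linear
and have norm one. Put
\[
  \Theta_t=G_tO_t\cdots O_1G_0\Psi,\qquad\Psi_t=G_t\cdots G_0\Psi,\qquad
  \Delta_t=\norm{\mathcal P\Theta_t-\Psi_t}.
\]
By the first bound in~\eqref{eq:onequery} and induction,
$\norm{(I-\mathcal P)\Theta_t}\le2\nu t$. Moreover
\[
  G_t^\dagger(\mathcal P\Theta_t-\Psi_t)
  =\mathcal PO_t(\mathcal P\Theta_{t-1}-\Psi_{t-1})
  +(\mathcal PO_t\Psi_{t-1}-\Psi_{t-1})
  +\mathcal PO_t(I-\mathcal P)\Theta_{t-1}.
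\]
Therefore
$\Delta_t\le\Delta_{t-1}+2\norm{T_0^{(t)}\Psi_{t-1}}+2\nu^2+4\nu^2(t-1)$, with
$\Delta_0=0$. The vectors $u$ and $\psi$ have disjoint supports, so $\Phi$ and
$\Psi_q$ involve different variables $z_j$, and $\langle\Phi,\Psi_q\rangle=0$.
Averaging~\eqref{eq:correct} over $z$ now gives
\begin{equation}\label{eq:hybrid}
  \frac1{4\alpha}\le|\langle\Phi,\mathcal P\Theta_q-\Psi_q\rangle|\le\Delta_q
  \le2\sum_{t=1}^q\norm{T_0^{(t)}\Psi_{t-1}}+2\nu^2q^2 .
\end{equation}

\paragraph{Averaging over the position.}
Fix $t$, and let
$\gamma_j=(e_j^T\otimes\Pi)\,G_{t-1}\cdots G_0\,(e_j\otimes\ket0)\in\mathcal K$.
These vectors have norm at most one and do not depend on $c$. We have
\[
  T_0^{(t)}\Psi_{t-1}=\sum_jf_j\psi_j\gamma_j .
\]
This is zero if $f=f^U$. If $f=f^V$, it equals
\[
  -\frac1{2\sqrt2\,H}\sum_{1\le|d|\le m}\frac{\bar\gamma(c+d)}d,
  \qquad\text{where }\ \bar\gamma(x)=\frac1L\sum_y\gamma_{(x,y)} .
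\]
Extend $\bar\gamma$ by zero to all integers. The sum over $d$ is a convolution
whose symbol has modulus $2\,|\sum_{d=1}^m\sin(d\theta)/d|\le4$, by the classical
bound $|\sum_{d=1}^m\sin(d\theta)/d|\le\int_0^\pi\frac{\sin s}s\,ds<2$. Parseval's
identity gives
\[
  \sum_c\Bigl\lVert\sum_{1\le|d|\le m}\frac{\bar\gamma(c+d)}d\Bigr\rVert^2
  \le16\sum_x\norm{\bar\gamma(x)}^2\le16L .
\]
There are $L/2$ values of $c$. So the mean of $\norm{T_0^{(t)}\Psi_{t-1}}$ over
$c$ is at most $\sqrt{32}/(2\sqrt2H)=2/H$. Averaging~\eqref{eq:hybrid} yields
\[
  \frac1{4\alpha}\le\frac{4q}H+\frac{2q^2}{\min\{r,L\}} .
\]
One of the two terms is at least $1/(8\alpha)$. Hence $q$ is at least one of
$H/(32\alpha)$, $\frac14\sqrt{r/\alpha}$ and $\frac14\sqrt{L/\alpha}$. The third
number exceeds the first, because $\sqrt L\ge H$ and $\alpha\ge1/4$. The claim
now follows from~\eqref{eq:H}.
\end{proof}

\subsection{Two consequences}

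We first derive~\eqref{eq:intro}.

\begin{corollary}\label{cor:tradeoff}
Fix $0<\eps\le1/4$, let $1\le r\le N/2$, and let $q$ exceed a constant depending
on $\eps$. Consider the $\alpha$ for which $q$ queries suffice to block-encode
$S(U,V)$ with error $\eps\norm S$ for all oracles~\eqref{eq:oracle}. Their infimum
is $\Theta(\log2r+\min\{r/q^2,n/q\})$, with constants depending only on $\eps$.
\end{corollary}

\begin{proof}
If $\alpha$ is $C$ times the stated quantity, with $C\ge\max\{2,C_0\}$, then
Theorem~\ref{thm:main} applies to all generators and uses at most
$C_\eps(1+q/\sqrt C)$ queries. This is at most $q$ when $C$ and $q$ are large
enough.

Conversely, Theorem~\ref{thm:lower} gives $\alpha=\Omega(\min\{r/q^2,n/q\})$ for
$n\ge5$. Also $\alpha\ge\frac34\norm S$ for every instance. In particular
$\alpha\ge3/4$, which settles $n\le4$. Now let $V$ consist of the first $r$
columns of the identity. Let $U_{ij}=1/(\pi(j-i))$ for distinct $i,j<r$, with all
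other entries zero. Hilbert's inequality says that $\norm U\le1$. The leading
$r\times r$ block of $S$ has off-diagonal entries $1/(\pi|i-j|)$, so with $\xi$ as
above $\norm S\ge\xi^TS\xi\ge\frac2\pi(\ln r-1)$.
\end{proof}

\begin{corollary}\label{cor:rankone}
Suppose that a circuit makes $q$ queries to a $(1,2,0)$-block-encoding of $uv^T$,
and that it is an $(\alpha,b,1/4)$-block-encoding of $S(u,v)$ for all unit vectors
$u,v\in\R^N$ and all such input encodings. Then $\alpha q=\Omega(\log N)$.
\end{corollary}

\begin{proof}
Take the instances above with $r=N/2$. The matrix
$(Zu)(Zv)^T=(I-P_{<r})O_UP_{<r}O_V^T$ is encoded with two queries and two flag
qubits, and $(Zu)^TS(Zu,Zv)Z\psi=1/2$. We obtain a circuit with $2q$ queries that
satisfies~\eqref{eq:correct}. Hence
$2q\ge\min\{\frac14\sqrt{N/(2\alpha)},\,n/(224\alpha)\}$ and $\alpha\ge1/4$.
\end{proof}

Corollary~\ref{cor:dyadic} attains this bound. With separate state preparations
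of $u$ and $v$, on the other hand, \eqref{eq:cmp} gives $\alpha=2$ and $q=4$.

\section{The unsymmetric case}\label{sec:unsym}

Let $U,V,U',V'\in\R^{N\times r}$ be given as in~\eqref{eq:oracle}, and assume that
$A=UV^T$ and $A'=V'U'^T$ have the same diagonal. Let $S$ agree with $A$ on and
above the diagonal, and with $A'$ on and below it.

\begin{theorem}\label{thm:unsym}
Theorem~\ref{thm:main} holds for these matrices, with other constants, when
queries to all four generators are counted.
\end{theorem}

\begin{proof}
The lower bound follows by taking $U'=U$ and $V'=V$. For the upper bound, label
the generators as $G^{00}=U$, $G^{01}=V$, $G^{10}=V'$, $G^{11}=U'$, and let $\Wg$
superpose all $4r$ columns. Define
\[
  \Xc\ket{c,c',l,i}\ket j=\bigl[\,c=[i>j]\,\bigr]\,[c'=0]\,\ket{c,1,l,j}\ket i,
  \qquad B=\ket0\!\bra1\otimes A+\ket1\!\bra0\otimes A'.
\]
Then~\eqref{eq:cmp} holds with $4r$ in place of $2r$, and Lemma~\ref{lem:diag}
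gives scale $16r/k^2$. We therefore take $k\ge6\sqrt{r/\alpha}$. The proof of
Lemma~\ref{lem:D} holds with $A'$ in place of $A^T$. Since the two diagonals
agree, tensoring all generators with $\chi$ again gives $S\otimes\chi\chi^T$. No
other step uses symmetry.
\end{proof}

\section{Comparison with other encodings}\label{sec:comparison}

The closest work is~\cite{ADV26}, from which we take the model of access through
the generators alone. Summing its circuit over $r$ pairs of unit columns gives
subnormalization $2r\sqrt N$. The general circuit for entrywise products of block
encodings (see~\cite{RS26}) multiplies the scales of its two factors. A triangular
mask has norm $\Theta(N)$, so that route gives $\alpha=\Omega(N)$. The hierarchical
scheme of Nguyen, Kiani and Lloyd~\cite{NKL22} reaches $\alpha=O(\log N)$ for
$r=1$, as explained in~\cite{ADV26}, but needs oracles for the restrictions of the
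generators to all blocks and for their norms. The schemes of Tang and
Lai~\cite{TL26} likewise start from a classically computed hierarchical
representation.

The strongest baselines in our model are~\eqref{eq:cmp} and
Corollary~\ref{cor:dyadic}, and both adapt known ideas. The first inserts a
comparator into the swap-based encoding of a low-rank
matrix~\cite[Lemma~3.4]{NKL22}. The second is a circuit form of the logarithmic
bound for triangular truncation~\cite{KP70}. The table lists the query counts at
fixed error under the hypotheses of Theorem~\ref{thm:main}, after amplification
to subnormalization $\alpha$ and up to an additive constant.

\begin{center}
\begin{tabular}{ll}
\hline
Method & Queries\\
\hline
Comparator~\eqref{eq:cmp} & $O(r/\alpha)$\\
Midpoint pivots (Corollary~\ref{cor:dyadic}) & $O((\log N)/\alpha)$\\
Sampled pivots (Section~\ref{sec:main}) & $O(\sqrt{r/\alpha})$\\
Any circuit (Section~\ref{sec:lower}) & $\Omega(\min\{\sqrt{r/\alpha},(\log N)/\alpha\})$\\
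\hline
\end{tabular}
\end{center}

Sampled pivots beat both baselines when $\alpha\ll r\ll(\log N)^2/\alpha$. For
larger ranks the lower bound shows that midpoint pivots are optimal. Among query
bounds that do not depend on $N$, the order $1+\sqrt{r/\alpha}$ is the best
possible for every $r$.

The norm estimate~\eqref{eq:norm} is not new: it follows from Matsaev's theorem
on triangular truncation~\cite{GK70}. Norm estimates cannot give
Theorem~\ref{thm:lower}, whose instances all have norm at most one. Its proof
builds on the hybrid argument~\cite{BBBV97}, on the Fourier view of a random
oracle used by Zhandry~\cite{Zha19}, and on the use of Hilbert-type matrices in
the ordered search bound of H{\o}yer, Neerbek and Shi~\cite{HNS02}.

\section{Conclusions}\label{sec:concl}

For black-box generators of norm at most one with $r\le N/2$ columns, and at
fixed relative error, we have found the trade-off between queries and
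subnormalization $\alpha\ge2$ up to constant factors. It is attained by one search
circuit with two choices of pivots: samples from the generators when the rank is
small, and midpoints when it is large. The results are asymptotic. We have not
optimized the constants or tested the circuits numerically.

Three questions remain open. We have not determined the optimal dependence on
$\eps$, and we do not know whether an exact encoding can reach the square-root
bound. The range $\alpha<2$, which matters when $\norm S$ is much smaller than
$\norm U\norm V$, is not covered by Theorem~\ref{thm:main}. Finally, the lower
bound applies to circuits that know nothing about the generators in advance, and
it would be useful to know how little precomputed information suffices to
avoid it.

\end{document}
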